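# Not Everyone Needs to Hear This: Wisdom of Crowds in Small Random Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deliberation model of Bauer and Haret only dissenters speak, and they disclose only evidence for their own side. In a large plenary of agents who each know little, this turns a correct majority into a wrong consensus. We keep the disclosure rule, break individual ties by a fixed default, and hold each round in a random panel of $g$ of the $n$ agents. For odd $g\ge5$ we prove a jury theorem that assumes neither competence nor independence. Suppose that some of the $m$ evidence items together outweigh all opposing evidence, and that each of them is initially known to $\delta n$ supporters of the better alternative. If $n\ge(Cg^2\ln^2(nm)/\delta)^{1+C/g}$, for a large absolute constant $C$, then with probability at least $1-1/n$ at most $(g-1)/2$ agents end up wrong. Panels of three can require $n$ to be exponential in $1/\delta$. When each agent samples an odd number $k$ of equally weighted items uniformly, panels of logarithmic size succeed with $O((m/k)\log^4m)$ agents. If the margin is one item and $k\le m/2$, every procedure needs $\Omega(m/k)$ agents, and majority voting needs $\Omega(m^2/k)$.

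## 1 Introduction

People who take part in a discussion rarely report everything they know. They speak up when they object to where the group is heading, and they offer the reasons that favor their own view. An epistemic defense of deliberation has to explain how such people can find the truth together, above all when most of them start out mistaken and a vote would fail.

Bauer and Haret [3] show how serious the difficulty is. Their agents each sample $k$ of $m$ evidence items and take a vote, after which the minority discloses its supporting evidence to everyone. If $k$ is odd and smaller than the number of items favoring the worse alternative, a large crowd is almost certainly right before deliberating and almost certainly wrong afterwards. The minority presents its entire case at once, and nobody is left to answer it.

We show that this failure depends on who is listening. Agents who follow the same rule in small, changing groups reach the truth under much weaker conditions than voting requires. A side that is losing ground is outvoted in nearly every group its members join. Its members therefore do the talking and seldom hear the opposing case. When two of them sit together, each learns what the other knows. Before the side can disappear, it has assembled its own case.

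**Contributions.** We run each round of the protocol of [3] in a uniformly random panel of odd size $g$. Apart from the handling of ties, $g=n$ is the original protocol.

Our main result, Theorem 1, concerns $g\ge5$. It allows evidence of arbitrary weights and an adversarial initial distribution. It requires a set of items that outweighs all opposing evidence, each item being known to $\delta n$ initial supporters of the better alternative. That alternative then wins with high probability once

$$n\ \ge\ \left(\frac{C\,g^2\ln^2(nm)}{\delta}\right)^{1+C/g}. \tag{1}$$

Everyone else may start out wrong and in possession of all the misleading evidence. For panels of five, a crowd of size polynomial in $1/\delta$ and $\ln m$ suffices. For panels of size about $\ln n$, it is enough that each item has $O(\log^4(nm))$ such supporters.

We then apply the theorem to the sampling models of [3]. It gives asymptotically correct decisions for every $k$ and every salience factor strictly between $0$ and $1$. For uniform sampling with odd $k\le m/2$ and a margin of one item, logarithmic panels need the optimal number of agents up to logarithmic factors. If in addition $k$ is proportional to $m$, panels of five need $(\log m)^{O(1)}$ agents where voting needs $\Omega(m)$. Finally, five cannot be replaced by three: we give profiles on which panels of three need $e^{\Omega(1/\delta)}$ agents.

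**Related Literature.** The disclosure rule and the sampling models come from Bauer and Haret [3], whose jury theorem concerns a fixed evidence pool and $n\to\infty$. They build on Chingoma and Haret [5], who obtain guarantees for simultaneous and sequential protocols under restrictions on the amounts of evidence. Ding and Pivato [7] study disclosure aimed at persuasion and find that its success depends, among other things, on the presence of neutral agents. Dietrich and Spiekermann [6] prove jury theorems for a probabilistic model of evidence sharing. Mansuri et al. [10] show that voiced dissent can overturn a wrong majority, in a model where reconsideration is assumed to favor the right answer.

Randomly drawn small groups are standard in opinion dynamics [8, 9], where the members adopt the local majority opinion. Adopting the local minority opinion has also been studied [4]. In these models agents exchange opinions and carry no evidence. The idea that limiting communication can help a community by preserving disagreement appears in Zollman [12]. Small debates have improved crowd estimates in experiments [11], and citizens' assemblies use changing tables in practice [2]. Our concentration argument uses a supermartingale built from a negative power of a count, in the spirit of [1].

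**Outline.** Section 2 defines the model and Section 3 develops the jury theorem. Section 4 treats random sampling and lower bounds, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model

There are $n$ *agents* and two *alternatives*, $a$ and $b$. The $m$ *evidence items* are divided into a set $A$ of $\ell$ items supporting $a$ and a set $B$ supporting $b$. Agent $i$ holds sets $A_i\subseteq A$ and $B_i\subseteq B$. The list of all these sets is the *profile*.

All agents assess evidence by the same *scores* $\alpha:2^A\to\mathbb R$ and $\beta:2^B\to\mathbb R$. We assume that both are nondecreasing under inclusion and that they have no value in common. Write $\alpha_i=\alpha(A_i)$ and $\beta_i=\beta(B_i)$. Agent $i$ *votes* for $a$ if $\alpha_i>\beta_i$, and for $b$ otherwise. Alternative $a$ is the better one: $\alpha(A)>\beta(B)$.

The main example is given by *counting scores*, $\alpha(S)=|S|$ and $\beta(S)=|S|\pm\frac12$, with $\ell>m/2$. This is the rule of [3], except that a tied agent votes for a fixed default instead of abstaining. Either default is allowed. Weighted sums and scores with diminishing returns are also covered.

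Fix an odd *panel size* $g=2r+1$ with $3\le g\le n$. In each *round* a panel of $g$ agents is drawn uniformly, independently of the past. Members who vote against the panel's majority are *dissenters*. Each dissenter discloses all her evidence for her own vote. All members of the panel add the disclosed items to their evidence and update their votes. Agents outside the panel hear nothing.

Deliberation *terminates* when no possible panel would change the profile. The collective decision is then the majority vote of all $n$ agents. Call agent $i$ *decisive* if $\alpha_i>\beta(B)$. Such an agent votes for $a$ forever.

**Lemma 1.** *Deliberation terminates with probability one, and at termination some alternative has at most $r$ voters. If some agent is decisive, then $b$ has at most $r$ voters at termination.*

An *advocate* of an item $y\in A$ is an agent who holds $y$ and votes for $a$. Only advocates ever disclose $y$. For $0<\delta\le1$, a profile is *$\delta$-covered* if there is a set $K\subseteq A$ with $\alpha(K)>\beta(B)$ such that every item of $K$ has at least $\delta n$ advocates. Some condition of this kind is needed, since a unanimous vote for $b$ never changes.

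*Example 1.* Take counting scores, $A=\{a_1,\dots,a_4\}$ and $|B|=3$. Two agents holding only $a_1$ and only $a_2$ sit with three agents holding only $B$. The two dissent and persuade nobody, but both leave with $\{a_1,a_2\}$. Later one of them sits with an agent holding $\{a_3,a_4\}$ and three $b$-voters. All five leave this panel decisive. On a panel of three, a dissenter is always alone and learns nothing.

## 3 A Jury Theorem for Small Panels

Throughout this section $g\ge5$, the initial profile is $\delta$-covered by a set $K$, and (1) holds. We may assume that $K$ is nonempty, since otherwise everyone is decisive.

We will show that $a$ cannot lose nearly all its voters before someone has learned all of $K$. The obstacle is that the lead may change many times. While $a$ is ahead its voters seldom speak, and the advocates of an item may be converted one by one. We must keep every item in circulation through all these reversals.

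**Setting the clock.** Let panels meet at the points of a Poisson process of rate $n/g$. This does not affect the outcome, and each agent is now seated at rate $1$. Let $n_a$ be the number of $a$-voters and put

$$\rho=\frac{n_a}{n},\qquad v=\min\{1,\ g\rho,\ g(1-\rho)\},\qquad V(s,t)=\int_s^t v\,du .$$

We call $V$ the *clock*. It runs slowly when the crowd is almost unanimous. We use the parameters

$$\lambda=50\ln(nm),\quad M=2\lambda g,\quad \varepsilon=\frac{\delta}{2000M},\quad h=\varepsilon n,\quad T=C_1\Big(1+\frac{\ln(1/\varepsilon)}{g}\Big).$$

Here $C_1\ge1000$ is an absolute constant, fixed in the proof of Lemma 6. We take $C=2\cdot10^7e^{14C_1}$. Then (1) reads $n\ge(e^{14C_1}M/\varepsilon)^{1+C/g}$, which implies

$$M\le h\,e^{-14T}. \tag{2}$$

It follows that $M\le h/10$, $T\le\lambda/700$ and $n\ge e^{14000}$. We also have $h\le n/(8g)$, and hence $n\ge16g$.

Finally, set $c=10^{-7}$, $\eta=10^{-3}$, $g_0=10^{12}$ and

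$$\theta=\min\Big\{\frac12,\frac g{5120}\Big\},\qquad \theta'=\begin{cases}1/2&\text{if }g\ge g_0,\\ 1-1/g_0&\text{if }g<g_0.\end{cases}$$

Then $\varepsilon\le1/1024\le\theta\le1/2\le\theta'$. We are in the *low range* if $\rho\le\theta$, the *middle range* if $\theta<\rho\le\theta'$, and the *high range* if $\rho>\theta'$.

**Who hears whom.** A side that lacks a majority is heard by everyone, including its own voters. This is where we need $g\ge5$.

**Lemma 2.** *Let $S$ be a set of voters for an alternative that has at most $n/2$ voters, and let $j\notin S$. Panels that contain $j$ and a dissenting member of $S$ occur at rate at least $\min\{g|S|/(20n),\,1/640\}$.*

Fix an item $y\in K$ and a value $L$ of the score $\beta$. Call agent $i$ *strong* if $\max\{\alpha_i,\beta_i\}\ge L$, and *weak* otherwise. We follow five *counts*:

- $n_a$, the number of $a$-voters;
- $X$, the number of advocates of $y$;
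- $Q$, the number of holders of $y$ with $\beta_i\le L$;
- $W$, the number of strong agents;
- $W_b$, the number of strong $b$-voters.

For a count $Z$, let $U_Z$ and $D_Z$ be the expected numbers of agents per unit time who join and who leave the counted set, given the current profile.

**Lemma 3.** *The following hold in every profile.*

- *(a) Every count satisfies $D_Z\le vZ$. Also $D_W=0$, and $D_Z\le16\rho^2Z$ for $Z\in\{n_a,X\}$.*
- *(b) In the low range, if $X\le\min\{n_a/2,\,n/(32g)\}$, then $U_X/2-2D_X\ge vX/160$.*
- *(c) Suppose at least $\theta n/4$ agents are weak. In the high range, $U_W$ and $U_{W_b}$ are both at least $c\min\{gW_b,n\}$. In the middle range, $U_W\ge c'W$ for an absolute constant $c'>0$ that does not depend on $C_1$.*
- *(d) If $\theta/2\le\rho\le\theta$ and fewer than $\theta n/4$ agents are weak, then $U_X\ge c(Q-X)$.*

Part (b) is the mechanism of Example 1. An advocate recruits other $a$-voters at a rate of order $g\rho$, and is converted at a rate of order at most $\rho^2$.

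The next lemma turns these rates into inequalities that hold along the whole deliberation.

**Lemma 4.** *With probability at least $1-1/n$, both of the following hold for every $y\in K$.*

- *(a) For all times $s\le t$, every value $L$ that some $\beta_i$ has taken by time $s$, every count $Z$, and every shift $\mu\in\{M,\,he^{-6T},\,n\}$,*

$$\ln\frac{Z(t)+\mu}{Z(s)+\mu}\ \ge\ \int_s^t\frac{U_Z/2-2D_Z}{Z+\mu}\,du-\frac14. \tag{3}$$

- *(b) The rate at which agent $1$ learns $y$, integrated over all times at which she does not hold $y$, is at most $\lambda$.*

Lemmas 5–7 and Proposition 1 are deterministic statements on this event. Note that (3) and Lemma 3(a) limit how fast any count can fall:

$$Z(t)+M\ \ge\ (Z(s)+M)\,e^{-2V(s,t)-1}. \tag{4}$$

**Keeping an item in circulation.** Let $\sigma$ be the first time at which $n_a<h/2$. Starting at time $0$, cut time into consecutive *windows* of clock length $T$, and consider only windows completed by time $\sigma$. A window is *calm* if at most $\eta T$ of its clock is spent outside the low range. Put $h^*=he^{-11T}$.

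In a calm window, recruitment makes up for all losses.

**Lemma 5.** *If $X+M\ge h^*$ at the start of a calm window, then the same holds at its end.*

Other windows may each cost a large share of the advocates, and there may be many of them. The losses do not accumulate, because a converted advocate still holds $y$ and can be won back. To do so, the $a$-voters need a case that outscores hers.

The converted advocates bring this about themselves. While $a$ is doing well they dissent, and they spread their case for $b$ until few weak agents remain. From then on, if $a$ has many voters, most of them have a better case than the converts had.

**Lemma 6.** *Let $[s,s']$ be a window that is not calm. Let $L$ be the value of some $\beta_i$ at time $s$, and suppose $W_b(s)\ge h/4$. Then at some time in $[s,s']$ we have $\rho>\theta$ and fewer than $\theta n/4$ weak agents.*

We apply this with $L$ a median of the scores $\beta_i$ of the holders of $y$ who vote for $b$. Those at or above the median drive the spread. Enough of those at or below it stay there until the $a$-voters next have the floor.

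**Lemma 7.** *If a calm window follows a window that is not calm, then $X+M\ge h^*$ at the end of the calm window.*

Lemma 7 assumes nothing about earlier values of $X$. Since $X(0)\ge h$, induction with Lemmas 5 and 7 shows that

$$X+M\ge h^*\quad\text{at the end of every calm window.} \tag{5}$$

**The last stand.** A small minority shrinks very slowly, since it loses voters only on panels where it has the majority. The fall from $h$ to $h/2$ voters takes so long that $y$ first spreads through the minority and then reaches agent $1$.

**Proposition 1.** *If $\sigma<\infty$, then agent $1$ holds every item of $K$ at time $\sigma$.*

Together with Lemma 1, this gives the jury theorem.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $g\ge5$ be odd, let the initial profile be $\delta$-covered, and suppose*

$$n\ge\left(\frac{Cg^2\ln^2(nm)}{\delta}\right)^{1+C/g}.$$

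*Then, with probability at least $1-1/n$, deliberation in random panels of size $g$ terminates with all but at most $(g-1)/2$ agents voting for $a$.*

Condition (1) can be rewritten as a bound on the number of advocates per item:

$$\delta n\ \ge\ Cg^2\ln^2(nm)\cdot n^{C/(g+C)}.$$

For $g\ge\ln n$ the last factor is at most $e^C$. So with panels of size about $\ln n$, a constant times $\ln^4(nm)$ advocates per item suffice.

## 4 Biased Sampling and the Size of the Crowd

In this section we use counting scores. Suppose each agent independently draws $k$ items from a common law that is invariant under permutations of $A$. Both the uniform and the salience-biased sampling of [3] have this form. Let $p_a$ be the probability that an agent initially votes for $a$.

**Corollary 1.** *Let $g\ge5$ be odd and $p_a>0$. If (1) holds with $\delta=p_ak/(4m)$, then the collective decision at termination is $a$ with probability at least $1-2/n$.*

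We have $p_a>0$ for every $1\le k\le m$ and every salience factor in $(0,1)$. For fixed parameters, the accuracy of panel deliberation therefore tends to one. This includes the case $p_a<1/2$, where the accuracy of voting tends to zero. It also includes uniform sampling with odd $k<m-\ell$, where the accuracy of the plenary tends to zero [3, Theorem 1]. (With probability tending to one no agent is ever tied in that plenary, so the tie convention plays no role.)

For uniform sampling and odd $k$ we have $p_a>1/2$ [3, Lemma 2]. Panels of size about $\ln n$ then succeed with $O((m/k)\log^4m)$ agents, whatever the margin. The next result puts this number in context.

**Proposition 2.** *Suppose sampling is uniform, $m=2\ell-1$, and $k\le m/2$ is odd.*

- *(a) Any procedure based on the agents' draws that is correct with probability at least $2/3$, whichever alternative has the extra item, needs $n\ge m/(3k)$.*
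- *(b) The initial majority vote is correct with probability at most $\frac12+O(\sqrt{nk}/m)$. It therefore needs $n=\Omega(m^2/k)$ to reach accuracy $2/3$.*

On these instances, dissenters in logarithmic panels come within a factor $O(\log^4m)$ of a planner who sees all private evidence. When $k$ is proportional to $m$, Corollary 1 with $g=5$ needs only $(\log m)^{O(1)}$ agents, against $\Omega(m)$ for voting.

Panels can also be too small.

**Proposition 3.** *Let $\ell\ge3$ and $|B|=\ell-1$, and let $n$ be a multiple of $4\ell$. Suppose half the agents hold exactly $B$, and each item of $A$ is the only evidence of $n/(2\ell)$ other agents. This profile is $\delta$-covered with $\delta=1/(2\ell)$. For $g=3$, deliberation ends unanimously at $b$ with probability at least $1-5n^{3/2}(4/5)^\ell$.*

On this profile, panels of three need $e^{\Omega(m)}$ agents, while panels of five need only $m^{O(1)}$. If we add one more agent holding a single item of $A$, the plenary $g=n$ ends at $b$ after one round, however large the crowd.

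## 5 Discussion

Letting only dissenters speak has opposite effects in the two settings. In a plenary it allows one side to convert all its opponents in a single round. In small random panels it protects whichever side is losing, and with at least five seats it lets that side pool its evidence. The difference between three and five suggests that dissenters should be given the chance to hear one another, even in sessions where they persuade nobody.

Our constant $C$ is very large, so the theorem describes growth rates and does not give a crowd size for a real assembly. It concerns the outcome at termination and gives no useful bound on the number of rounds. It assumes sincere agents with common scores, and panels that are drawn one after another and meet for one round each. It also needs redundancy, and says nothing about a case whose essential items are each known to a single agent. We do not know whether the term $C/g$ in the exponent can be removed, so that polylogarithmically many advocates per item would suffice with panels of five.

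## Appendix

*Proof (Lemma 1).* The profile changes at most $nm$ times, and almost surely every panel is drawn infinitely often. So deliberation terminates.

Suppose both alternatives then have at least $r+1$ voters. Take an $a$-voter $i$ and a $b$-voter $j$. Some panel containing both has a majority for $b$, so $A_i\subseteq A_j$. Another has a majority for $a$, so $B_j\subseteq B_i$. Hence $\alpha_j\ge\alpha_i>\beta_i\ge\beta_j$, a contradiction.

If $i$ is decisive and $b$ has at least $r+1$ voters, then a panel containing $i$ and $r+1$ of these voters converts them. So deliberation has not terminated. ∎

*Proof (Lemma 2).* It suffices to prove the bound $g|S|/(20n)$ when $|S|\le n/(16g)$, since a larger set has a subset of size $\lfloor n/(16g)\rfloor\ge n/(32g)$.

Let $x$ be the alternative and fix $i\in S$. Panels containing $i$ and $j$ occur at rate $(g-1)/(n-1)\ge4g/(5n)$. Fill the other $2r-1$ seats in random order. We claim that $x$ is in the minority with probability at least $1/8$.

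If $j$ opposes $x$, the remaining agents include at least as many opponents as supporters of $x$. With probability at least $1/2$, supporters take at most $r-1$ of these seats, and $x$ is in the minority.

If $j$ supports $x$, the first two seats go to opponents with probability at least
$$\frac{(n/2)(n/2-1)}{(n-2)(n-3)}\ge\frac14 .$$
Opponents are then again at least as numerous as supporters among the remaining agents. With probability at least $1/2$, supporters take at most $r-2$ of the last $2r-3\ge1$ seats. This proves the claim.

Another member of $S$ is seated with probability at most $g|S|/n\le1/16$. So panels containing $j$ in which $i$ dissents and is the only member of $S$ occur at rate at least $g/(20n)$. These sets of panels are disjoint for different $i$, and we sum over $i\in S$. ∎

*Proof (Lemma 3).* (a) An agent leaves a counted set only by learning something. This requires both votes to be present among the other $2r$ members of her panel, which has probability at most $v$ by a union bound. Strong agents stay strong, so $D_W=0$. An $a$-voter is converted only if at least $r$ of the others vote for $a$. This has probability at most
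$$\min\Big\{1,\binom{2r}{r}\rho^r\Big\}\le\min\{1,(4\rho)^r\}\le16\rho^2 .$$

(b) At least $n_a/2$ of the $a$-voters lack $y$. Each becomes an advocate on hearing an advocate dissent. Lemma 2 gives $U_X\ge g\rho X/40$. Since $\rho\le g/5120$, part (a) gives $2D_X\le g\rho X/160$. Thus $U_X/2-2D_X\ge g\rho X/160\ge vX/160$.

(c) In the high range $b$ has fewer than $n/2$ voters. A weak agent who hears a strong $b$-voter dissent becomes a strong $b$-voter. By Lemma 2, both rates are at least
$$\frac{\theta n}{4}\min\Big\{\frac{gW_b}{20n},\frac1{640}\Big\}\ge c\min\{gW_b,n\}.$$

In the middle range $g<g_0$, and each alternative has at least $n/g_0$ voters. Consider a panel containing a given strong agent $i$. The next seat goes to a weak agent with probability at least $\theta/4$. Since $n\ge2g_0^2$, the remaining $2r-1\ge r+1$ seats then all go to opponents of $i$ with probability at least $(2g_0)^{-g_0}$. In that case $i$ dissents and the weak agent becomes strong. Each panel is counted for at most $g$ choices of $i$, so we may take $c'=(2g_0)^{-g_0}/(4096g_0)$.

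(d) At least $\theta n/4$ of the $a$-voters are strong. They have $\alpha_i>L$, because $L$ is not a value of $\alpha$. At least $Q-X$ holders of $y$ vote for $b$ and have $\beta_j\le L$. Each becomes an advocate on hearing a strong $a$-voter dissent. By Lemma 2 this happens at rate at least $\min\{g\theta/80,1/640\}\ge c$. ∎

*Proof (Lemma 4).* (a) Fix a count $Z$ and a shift $\mu$, and write $z=Z+\mu$. By (2), $z\ge M=2\lambda g$. For $0\le\lambda w\le1/2$, Bernoulli's inequality gives $(1+w)^{-\lambda}\le1-\lambda w/2$ and $(1-w)^{-\lambda}\le1+2\lambda w$. Hence, if a panel adds $J\le g$ agents to the counted set and removes $J'\le g$,
$$\Big(\frac{z+J-J'}{z}\Big)^{-\lambda}\le1-\lambda\,\frac{J/2-2J'}{z}.$$
Summing over panels with their rates shows that $e^{-\lambda Y(t)}$ is a nonnegative supermartingale, where
$$Y(t)=\ln(Z(t)+\mu)-\int_0^t\frac{U_Z/2-2D_Z}{Z+\mu}\,du .$$

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the at most $nm$ times at which the profile changes. Condition on the history up to $t_q$, and let $L$ be one of the at most $n(m+1)$ values that the $\beta_i$ have taken so far. By the maximal inequality, $Y$ ever falls below $Y(t_q)-1/8$ after $t_q$ with probability at most $e^{-\lambda/8}\le(nm)^{-6}$. There are at most $60n^2m^3$ choices of $q$, $L$, $y$, type of count and shift. So with probability at least $1-1/(2n)$ no such fall occurs.

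Now let $t_q\le s<t_{q+1}$ and $t\ge s$, with $t_{q+1}=\infty$ after the last change. The function $Y$ is linear on $[t_q,t_{q+1})$. If it is nonincreasing there, then $Y(t)\ge Y(t_q)-1/8\ge Y(s)-1/8$. Otherwise it increases up to time $t_{q+1}$. At that time it drops by at most $-\ln(1-g/M)\le1/8$, and afterwards by at most a further $1/8$. In both cases $Y(t)\ge Y(s)-1/4$, which is (3).

(b) Let $R$ be the rate at which agent $1$ learns $y$. The process that equals $\exp(\int_0^tR\,du)$ while she lacks $y$, and $0$ afterwards, is a nonnegative martingale. It ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. A union bound over items costs $me^{-\lambda}\le1/(2n)$. ∎

*Proof (Lemma 5).* By (4) and (2), $X+M\ge he^{-13T-1}\ge2M$ throughout the window, so $X\ge M$. If $X>h/4$ at some time in the window, then (4) gives $X+M\ge(h/4)e^{-2T-1}\ge h^*$ at its end.

Otherwise $X\le h/4\le\min\{n_a/2,\,n/(32g)\}$ at all times of the window before $\sigma$. By Lemma 3(b), the integrand of (3) for $Z=X$ and $\mu=M$ is at least $v/320$ in the low range. By Lemma 3(a) it is at least $-2v$ elsewhere. So $\ln(X+M)$ changes over the window by at least
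$$\frac{(1-\eta)T}{320}-2\eta T-\frac14\ \ge\ 0 .$$ ∎

*Proof (Lemma 6).* Suppose not. Then Lemma 3(c) applies whenever the window is outside the low range. By (4) and (2), $W\ge W_b\ge M$ throughout. Both $W+M$ and $W_b+M$ start at $h/4$ or more and never exceed $2n$. Their logarithms therefore rise by at most $\ln(8/\varepsilon)$.

Apply (3) to $W$, recalling that $D_W=0$. With $\mu=M$, the integrand is at least $c'/4$ in the middle range. The time spent there is thus at most $(4/c')(\ln(8/\varepsilon)+1)$, and it is zero if $g\ge g_0$. With $\mu=n$, the integrand is at least $c/4$ in the high range whenever $W_b>n/g$. The time spent in such profiles is thus at most $4/c$.

Choose the absolute constant $C_1\ge16/(c\eta)$ so large that these two times always add up to at most $\eta T/2$. This is possible because $T\ge C_1(1+\ln(1/\varepsilon)/g_0)$ whenever the middle range is nonempty. Since $v\le1$ and the window is not calm, at least $\eta T/2$ of its clock is spent in the high range with $W_b\le n/g$.

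Put $G=\max\{g,g_0\}$. In the high range we have $g\ge Gv$. Indeed, for $g\ge g_0$ this says $v\le1$, and for $g<g_0$ it follows from $v\le g(1-\rho)<g/g_0$. So in the high range with $W_b\le n/g$,
$$\frac{U_{W_b}}{2(W_b+M)}\ge\frac{cg}{4}\ge\frac{cG}{4}\,v .$$
Now apply (3) to $W_b$ with $\mu=M$. Using $c\eta G\ge100$, we get
$$\ln\frac8\varepsilon\ \ge\ \frac{c\eta G}{8}\,T-2T-\frac14\ \ge\ \frac{c\eta G}{16}\,T\ \ge\ g+\ln\frac1\varepsilon .$$
This contradicts $g\ge5$. ∎

*Proof (Lemma 7).* Let the two windows be $[s,s']$ and $[s',s'']$, and put $\mu=he^{-6T}$. If $X>\mu$ at some time in $[s,s'']$, then (4) gives $X(s'')+M\ge he^{-10T-1}\ge h^*$. So suppose that $X\le\mu$ throughout. We derive a contradiction.

Agents never forget, so $y$ has at least $h$ holders at time $s$. At least $h/2$ of them vote for $b$. Let $L$ be a median of the scores $\beta_i$ of the holders who vote for $b$, chosen among those scores. Then $W_b(s)\ge h/4$ and $Q(s)\ge h/4$. By (4) and $M\le\mu$, throughout $[s,s'']$ we have
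$$Q-X\ \ge\ \tfrac h4e^{-4T-1}-2\mu\ \ge\ he^{-5T}.$$
By Lemma 6 there is a time $t\in[s,s']$ with $\rho>\theta$ at which fewer than $\theta n/4$ agents are weak. The number of weak agents never increases afterwards.

We claim that $\rho$ spends time at least $1/8$ in $[\theta/2,\theta]$ during $[t,s'']$. If $\rho\ge\theta/2$ on all of $[t,s'']$, this holds because the calm window spends time at least $(1-\eta)T$ in the low range. Otherwise let $u_2$ be the first time after $t$ with $\rho<\theta/2$. Let $u_1$ be the last earlier time at which $\rho$ entered the low range. A panel changes $n_a$ by at most $g\le M$, and $M\le\theta n/10$. So $n_a+M$ is at least $\theta n$ at $u_1$ and at most $0.6\,\theta n$ at $u_2$. By (3) and $D_{n_a}\le n_a$,
$$\ln0.6\ge-2(u_2-u_1)-\tfrac14 ,$$
which proves the claim.

While $\rho\in[\theta/2,\theta]$ during $[t,s'']$, Lemma 3(d) gives $U_X/(2(X+\mu))\ge ce^T/4$. Applying (3) to $X$ with shift $\mu$ on $[t,s'']$ yields
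$$\ln2\ \ge\ \frac{ce^T}{32}-4T-\frac14 .$$
This is false for $T\ge1000$. ∎

*Proof (Proposition 1).* Initially $n_a\ge\delta n\ge h$. Let $\sigma'$ be the last time before $\sigma$ at which $n_a$ drops below $h$. On $[\sigma',\sigma)$ we have $h/2\le n_a<h$. So we are in the low range, and $v=g\rho\le g\varepsilon$.

The quantity $n_a+M$ is at least $h$ at $\sigma'$ and at most $0.6h$ at $\sigma$. By (3) and $D_{n_a}\le16\rho^2n_a$, it follows that $\int_{\sigma'}^\sigma\rho^2\,du\ge1/128$. Since $\rho\le\varepsilon\le1/(4000\lambda g)$ and $g\ge5$,
$$V(\sigma',\sigma)\ \ge\ \frac{g}{128\,\varepsilon}\ \ge\ 780\lambda .$$

Fix $y\in K$. The first $2T$ units of clock after $\sigma'$ contain a complete window, and this window is calm. By (5), $X+M\ge h^*$ at its end.

Consider any later interval before $\sigma$ on which $M\le X\le h/4$. By Lemma 3(b) and (3), $\ln(X+M)$ changes over it by at least $V/320-1/4$, where $V$ is its clock length. This has three consequences.

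- Starting from $X+M\ge h^*$, the count $X$ cannot fall below $M$ before exceeding $h/4$, since $2M<e^{-1/4}h^*$.
- It exceeds $h/4$ within $3600T$ further units of clock, since $\ln(h/h^*)=11T$.
- Whenever it later drops back to $h/4$ or less, it does so with $X+M\ge h/4$. So from then until $\sigma$ we have $X\ge e^{-1/4}h/4-M\ge h/20$.

As $3602T\le6\lambda$, we have $X\ge h/20$ for at least $700\lambda$ units of clock before $\sigma$. During this period, as long as agent $1$ lacks $y$, Lemma 2 says that she learns it at rate at least $g\varepsilon/400\ge v/400$. If she still lacked $y$ at $\sigma$, the integrated rate would exceed $\lambda$, contrary to Lemma 4(b). ∎

*Proof (Theorem 1).* Work on the event of Lemma 4. If $\sigma<\infty$, then agent $1$ becomes decisive by Proposition 1. If $\sigma=\infty$, then $a$ always has at least $h/2>r$ voters. In both cases Lemma 1 shows that $b$ has at most $r$ voters at termination. ∎

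*Proof (Corollary 1).* An initial $a$-voter holds at least $k/2$ items of $A$. By symmetry, a given agent is an advocate of a given item of $A$ with probability at least $p_ak/(2\ell)\ge2\delta$. By the Chernoff bound, some item of $A$ has fewer than $\delta n$ advocates with probability at most $me^{-\delta n/4}$. This is at most $1/n$ by (1). Otherwise the profile is $\delta$-covered with $K=A$, and Theorem 1 applies. ∎

*Proof (Proposition 2).* View the pool as $m-1$ balanced items and one extra item.

(a) Compare the two pools that differ only in which alternative the extra item supports. The draws can be coupled to agree unless someone draws that item, which has probability at most $nk/m$. The probability of deciding for $a$ must differ by at least $1/3$ between the pools. Hence $nk/m\ge1/3$.

(b) An agent who misses the extra item votes for $a$ with probability $1/2$. An agent who draws it does so with probability $(1+q)/2$, where $q$ is the probability that her other $k-1$ items split evenly. By Stirling's formula and $k\le m/2$,
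$$q=\binom{k-1}{(k-1)/2}\binom{m-k}{(m-k)/2}\Big/\binom{m-1}{(m-1)/2}=O(1/\sqrt k).$$
So $p_a=\frac12+\frac{kq}{2m}=\frac12+O(\sqrt k/m)$. By Pinsker's inequality, the $n$ votes are within total variation distance $O(\sqrt{nk}/m)$ of $n$ fair coins. Fair coins give a majority for $a$ with probability at most $1/2$. ∎

*Proof (Proposition 3).* Consider the modified process in which no agent may switch from $b$ to $a$. In it every $b$-voter holds all of $B$. Every $a$-voter holds only her original item, because a lone dissenter learns nothing and hearing $B$ converts her. The number $j$ of $a$-voters falls by two whenever a panel contains exactly two of them. It thus runs through $n/2,\,n/2-2,\dots,0$.

Fix an agent $i$ and a stage $j\ge2$ in which she votes for $b$. She hears one item of $A$ in each of $j(n-j-1)$ possible panels, and $\binom j2(n-j)$ panels end the stage. Given the past, the number $H_j$ of times she hears an item of $A$ in this stage is geometric on $\{0,1,\dots\}$, with mean $\nu\le2/(j-1)$. Therefore
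$$\mathbb E\big[(5/4)^{H_j}\mid\text{past}\big]=\frac1{1-\nu/4}\le e^{\nu/2}\le e^{1/(j-1)}.$$
In stages where she votes for $a$ we have $H_j=0$. The sum of $1/(j-1)$ over even $j$ with $2\le j\le n/2$ is at most $1+\frac12\ln n$. So $H=\sum_jH_j$ satisfies $\mathbb E[(5/4)^H]\le e\sqrt n$.

A switch to $a$ would require at least $\ell-1$ items of $A$, and hence $H\ge\ell-2$. By Markov's inequality and a union bound, some agent reaches this value with probability at most
$$e\,n^{3/2}(4/5)^{\ell-2}\le5n^{3/2}(4/5)^\ell .$$
Otherwise the modified process coincides with the real one, and everyone ends up voting for $b$. ∎
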